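\documentclass[11pt]{amsart}

\usepackage[margin=2cm]{geometry}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{palatino}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\mathrm{Var}}

\numberwithin{equation}{section}

\begin{document}

\title[A calculus proof of the refined Brascamp-Lieb inequality]{A calculus proof of Popescu's refinement of the Brascamp-Lieb inequality in one dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Popescu \cite{P} expanded the variance of a smooth compactly supported function, under a smooth log-concave density on the line, as an alternating sum with an exact remainder, provided certain recursively defined weights are positive. We prove this theorem, with a misprint in its recursion corrected, by differentiating one explicit function and integrating by parts. No operator theory is used, and the remainder comes out as a sum of two squares.
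\end{abstract}

\maketitle

\section{The Brascamp-Lieb inequality and Stein's equation}

Throughout, $\mu(dx)=e^{-V(x)}dx$ is a probability measure and $V:\R\to\R$ is convex and at least $C^{2}$. In particular $V(x)\to\infty$ as $|x|\to\infty$.

\begin{theorem}[Brascamp-Lieb \cite{BL}]\label{t:1}
Suppose that $V''>0$. Every compactly supported $C^{1}$ function $f$ satisfies
\[
\var_{\mu}(f)\le \int \frac{(f')^{2}}{V''}\,d\mu.
\]
\end{theorem}

For the Gaussian measure, Houdr\'e and Kagan \cite{HK} continued the right-hand side into an alternating sequence of upper and lower bounds, and Ledoux \cite{L} carried their result over to Markov generators. Popescu \cite[Theorem 3]{P} found such a continuation of Theorem~\ref{t:1}, valid as long as certain weights computed from the derivatives of $V$ stay positive. This is Theorem~\ref{t:2} below. Other alternating expansions, whose weights are integrals against $\mu$, are due to Papathanasiou and to Ernst, Reinert and Swan, see \cite{ERS}.

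The proof in \cite{P}, the only earlier one we know, expresses the variance through the inverse of an unbounded operator, following Helffer \cite{H}. It then iterates two resolvent identities, with the domains left implicit. We need neither Helffer's formula nor these identities. Their place is taken by one function, which we now introduce.

Write $\langle\phi,\psi\rangle=\int\phi\psi\,d\mu$ and $\|\phi\|^{2}=\langle\phi,\phi\rangle$, and let
\[
D\phi=\phi',\qquad D^{*}\phi=-\phi'+V'\phi=-e^{V}(e^{-V}\phi)',\qquad L=D^{*}D.
\]
These are just differential expressions, applied pointwise. They satisfy $D+D^{*}=V'$ and $DD^{*}=L+V''$. Integration by parts reads $\langle\phi',\psi\rangle=\langle\phi,D^{*}\psi\rangle$, for $\phi,\psi\in C^{1}$ with $\phi$ compactly supported.

Given a compactly supported $C^{1}$ function $f$ with mean $m=\int f\,d\mu$, put
\begin{equation}\label{e:u1}
u_{1}(x)=e^{V(x)}\int_{x}^{\infty}(f-m)\,d\mu=-e^{V(x)}\int_{-\infty}^{x}(f-m)\,d\mu.
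\end{equation}
This is the usual solution of Stein's equation $D^{*}u_{1}=f-m$, see \cite{S}. Differentiating the equation, and pairing it with $f$, we find respectively
\begin{equation}\label{e:start}
(L+V'')u_{1}=f'\qquad\text{and}\qquad \var_{\mu}(f)=\langle f',u_{1}\rangle.
\end{equation}
Also, $u_{1}$ is bounded. Indeed, near $\pm\infty$ we have $|u_{1}(x)|=|m|\int_{0}^{\infty}e^{V(x)-V(x\pm t)}dt$, and by convexity this does not increase as $x\to\pm\infty$.

The relations \eqref{e:start} are the familiar first step in proving Theorem~\ref{t:1} by H\"ormander's duality method \cite{Ho}. We show that this step can be repeated.

\section{The refinement by telescoping}

For a positive $C^{2}$ function $H$ define, as in \cite{P},
\[
\mathcal{A}(H)=\frac{H''}{2}+\frac{V'H'}{2}-\frac{(H')^{2}}{4H}+V''H.
\]
We are going to differentiate the equation in \eqref{e:start} again and again. This device is used in \cite{DGV} to bound solutions of Stein equations, and weighted derivatives are intertwined with diffusion operators in \cite{BJ}. The computation in part (1) below is equivalent to the commutation relation \cite[(2.2)]{P}, from which $\mathcal A$ originates. A related iteration for the semicircular law, written with resolvents, appears in \cite{HP}.

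To deal with infinity we use one standard observation. Suppose $E$ is positive and continuous, $(L+E)z=0$ on $[x_{0},\infty)$, and $z(x_{0})z'(x_{0})>0$. Then for some $c>0$,
\begin{equation}\label{e:grow}
zz'>0\quad\text{and}\quad |z'|\ge ce^{V}\quad\text{on }[x_{0},\infty).
\end{equation}
Indeed, $(e^{-V}zz')'=e^{-V}((z')^{2}+Ez^{2})\ge0$, so $z$ and $z'$ keep a common sign, and then $(e^{-V}z')'=e^{-V}Ez$ shows that $e^{-V}|z'|$ increases. Reflecting $x\mapsto-x$ gives the corresponding statement on $(-\infty,x_{0}]$ when $z(x_{0})z'(x_{0})<0$.

\begin{proposition}\label{p:1}
Let $E\in C^{2}$ be positive and let $u\in C^{3}$. Set
\[
g=(L+E)u,\qquad w=E^{-1/2}u',\qquad F=E(1+\mathcal{A}(E^{-1})).
\]
\begin{enumerate}
\item We have $(L+F)w=E^{1/2}D[E^{-1}g]$.
\item If $F>0$, $g$ has compact support and $u$ is bounded, then $w$ is bounded.
\end{enumerate}
\end{proposition}

\begin{proof}
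(1) Let $s=E'/(2E)$. For $H=E^{-1}$ we have $H'=-2sH$ and $H''=(4s^{2}-2s')H$, whence $F=E+V''-s'-sV'+s^{2}$. Since $E^{-1}g=u+E^{-1/2}(D^{*}-s)w$,
\[
E^{1/2}D[E^{-1}g]=Ew+(D-s)(D^{*}-s)w=\big(E+DD^{*}-s'-s(D+D^{*})+s^{2}\big)w=(L+F)w.
\]

(2) Suppose that $w$ is unbounded, say at $+\infty$; the other case follows by reflection. Then $ww'>0$ at some $x_{0}$ to the right of the support of $g$. By (1) and \eqref{e:grow}, after changing the sign of $u$ if necessary, $w>0$ and $w'\ge ce^{V}$ on $[x_{0},\infty)$. On this half-line $u'=E^{1/2}w>0$ and $Lu=-Eu$, so
\[
\left(\frac{e^{V}}{u'}\right)'=\frac{e^{V}Lu}{(u')^{2}}=-\frac{e^{V}u}{w^{2}}\le\frac{\sup|u|}{c}\,\frac{w'}{w^{2}}.
\]
As $\int_{x_{0}}^{\infty}w'/w^{2}\,dx\le1/w(x_{0})$, the positive function $e^{V}/u'$ is bounded there. Hence $u'\to\infty$, which is impossible for a bounded $u$.
\end{proof}

Now fix $n\ge1$, and let $V\in C^{2n}$ and $f\in C^{n}$, with $f$ compactly supported. Starting from $E_{1}=V''$, $f_{1}=f'$ and the function $u_{1}$ of \eqref{e:u1}, define for $k<n$
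\begin{equation}\label{e:rec}
E_{k+1}=E_{k}(1+\mathcal{A}(E_{k}^{-1})),\qquad f_{k+1}=E_{k}^{1/2}D[E_{k}^{-1}f_{k}],\qquad u_{k+1}=E_{k}^{-1/2}u_{k}',
\end{equation}
under the assumption that $E_{1},\dots,E_{n}$ are positive.\footnote{The arXiv text of \cite{P}, whose numbering we follow, prints $f_{1}=E_{1}^{-1}f'$ and $f_{k+1}=E_{k}^{1/2}D[f_{k}]$. This gives the same $f_{2}$ but loses a factor $E_{k}^{-1}$ afterwards: in the Gaussian case $\|f'''\|^{2}$ would get the coefficient $2/3$ instead of $1/3!$. The recursion \eqref{e:rec} is the one that formulas (2.4) and (2.5) of that paper produce.}
Then $E_{k}\in C^{2(n-k)}$, $u_{k}\in C^{n-k+2}$, and $f_{k}\in C^{n-k}$ has compact support. By \eqref{e:start} and Proposition~\ref{p:1}, every $u_{k}$ is bounded and
\begin{equation}\label{e:ode}
f_{k}=E_{k}u_{k}+Lu_{k},\qquad 1\le k\le n.
\end{equation}
Pair this equation with $E_{k}^{-1}f_{k}$. With the notation $R_{k}=\langle E_{k}^{-1}f_{k},Lu_{k}\rangle$, the outcome is
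\begin{equation}\label{e:pair}
\langle f_{k},u_{k}\rangle=\|E_{k}^{-1/2}f_{k}\|^{2}-R_{k}.
\end{equation}
For $k<n$, one integration by parts gives
\begin{equation}\label{e:next}
R_{k}=\langle D[E_{k}^{-1}f_{k}],u_{k}'\rangle=\langle f_{k+1},u_{k+1}\rangle.
\end{equation}
Since $\langle f_{1},u_{1}\rangle=\var_{\mu}(f)$, these two lines telescope to Popescu's expansion.

\begin{theorem}\label{t:2}
Let $V\in C^{2n}$ be such that $E_{1},\dots,E_{n}$ are positive. For every compactly supported $f\in C^{n}$,
\begin{equation}\label{e:main}
\var_{\mu}(f)=\sum_{k=1}^{n}(-1)^{k-1}\|E_{k}^{-1/2}f_{k}\|^{2}+(-1)^{n}R_{n},
\end{equation}
and
\begin{equation}\label{e:squares}
R_{n}=\|u_{n}'\|^{2}+\|E_{n}^{-1/2}Lu_{n}\|^{2}.
\end{equation}
Thus the sum in \eqref{e:main} is an upper bound for the variance when $n$ is odd and a lower bound when $n$ is even. If $E_{n}^{-1}f_{n}$ is $C^{1}$, for instance if $V\in C^{2n+1}$ and $f\in C^{n+1}$, then also
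\begin{equation}\label{e:inverse}
R_{n}=\langle (I+DE_{n}^{-1}D^{*})^{-1}h,h\rangle,\qquad h=D[E_{n}^{-1}f_{n}].
\end{equation}
Here $(I+DE_{n}^{-1}D^{*})^{-1}h$ is the solution $v\in L^{2}(\mu)$ of $v+D[E_{n}^{-1}D^{*}v]=h$, which exists and is unique.
\end{theorem}

Formula \eqref{e:inverse} is the remainder as written in \cite{P}, and the extra derivative is there only to define $h$. As usual, a solution is a function $v$ for which $v$ and $E_{n}^{-1}D^{*}v$ are $C^{1}$ and the equation holds pointwise. Because of the uniqueness, no choice of domain is involved in \eqref{e:inverse}.

\begin{proof}
We have already obtained \eqref{e:main} from \eqref{e:pair} and \eqref{e:next}, so only $R_{n}$ has to be evaluated. Write $u=u_{n}$ and $E=E_{n}$. If $[a,b]$ contains the support of $f$, then by \eqref{e:ode}
\[
R_{n}=\int_{a}^{b}\Big(u+\frac{Lu}{E}\Big)Lu\,d\mu=\int_{a}^{b}\Big((u')^{2}+\frac{(Lu)^{2}}{E}\Big)d\mu-\Big[e^{-V}uu'\Big]_{a}^{b}.
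\]
Since $u$ is bounded, the mean value theorem provides sequences $a\to-\infty$ and $b\to\infty$ along which $u'$ is bounded. Along them the boundary term tends to $0$, and monotone convergence gives \eqref{e:squares}.

In particular $u'\in L^{2}(\mu)$. If $E^{-1}f_{n}=u+E^{-1}D^{*}u'$ is $C^{1}$, differentiating it shows that $v=u'$ solves $v+D[E^{-1}D^{*}v]=h$, and $R_{n}=\langle h,u'\rangle$ as in \eqref{e:next}. This is \eqref{e:inverse}. For the uniqueness, let $v$ be the difference of two solutions in $L^{2}(\mu)$ and put $z=-E^{-1}D^{*}v$. Then $z'=v$ and $(L+E)z=0$ on $\R$. If $zz'\ne0$ somewhere, \eqref{e:grow} or its reflection gives $|v|\ge ce^{V}$ on a half-line, contrary to $v\in L^{2}(\mu)$. So $z$ is constant and $v=0$.
\end{proof}

Part (2) of Proposition~\ref{p:1} served only to discard the boundary term. If $f$ has mean zero, which is the case written out in \cite[Section 1]{P}, it can be skipped altogether, because by \eqref{e:u1} all the $u_{k}$ then have compact support.

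Theorem~\ref{t:1} is the case $n=1$. We close with the two consequences drawn in \cite{P}. For the standard Gaussian measure, \eqref{e:rec} gives $E_{k}=k$ and $f_{k}=f^{(k)}/\sqrt{(k-1)!}$, while $I+DE_{n}^{-1}D^{*}=(L+n+1)/n$.

\begin{corollary}[Houdr\'e-Kagan \cite{HK}, Ledoux \cite{L}]
If $\mu$ is the standard Gaussian measure and $f\in C^{n+1}$ has compact support, then
\[
\var_{\mu}(f)=\sum_{k=1}^{n}\frac{(-1)^{k-1}}{k!}\|f^{(k)}\|^{2}+\frac{(-1)^{n}}{n!}\langle (L+n+1)^{-1}f^{(n+1)},f^{(n+1)}\rangle.
\]
\end{corollary}

The choice $n=2$ in Theorem~\ref{t:2} bounds the deficit in Theorem~\ref{t:1}.

\begin{corollary}[Popescu \cite{P}]
Let $V\in C^{4}$ satisfy $V''>0$ and $1+\mathcal{A}(1/V'')>0$. If $f\in C^{2}$ has compact support, then
\[
\int\frac{(f')^{2}}{V''}\,d\mu-\var_{\mu}(f)\le\int\frac{\big((f'/V'')'\big)^{2}}{1+\mathcal{A}(1/V'')}\,d\mu.
\]
\end{corollary}

\end{document}
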